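\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathrm{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Ralt}{R^{\mathrm{alt}}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}

\title{Social Cooperation by Replay and Repetition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\c{C}elikok, Bandyopadhyay and Loftin bound the altruistic regret of an AI agent that imitates a socially intelligent population for $\tau$ out of $T$ stages and then commits. We give a one-page proof from first principles, in which the agent copies actions from recorded episodes and then repeats one of its own past actions, chosen uniformly at random. One hypothesis has to be corrected. If the partner has low regret over the commit phase, we obtain their bound with smaller terms. If it has low regret only over the whole episode, which is how their assumption is worded, we obtain the bound with an additional term $\tau/T$. A counterexample shows that a term of this order is then unavoidable for every learning algorithm, so the theorem as printed is false.
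\end{abstract}

\noindent\textbf{Keywords:} Cooperation, Imitation Learning, No-Regret Learning, Repeated Games

\section{Introduction}

Suppose that a new assistant is given the records of many successful collaborations and is then paired with Bob, whose preferences it does not know. For the first week, it finds a record that matches the current situation and does what was done there. It then picks one day of that week at random, and acts as it did on that day from then on. Bob can always answer as he did on the chosen day. Provided that he keeps adapting, he should therefore do about as well, on average, as he did in the first week.

We turn this reasoning into a proof of the main bound of \citet{celikok2025}, which also appears in \citet{loftin2024}. The model and the two-phase plan are theirs. Their argument obtains a total variation bound from the imitation learning theorem of \citet{rajaraman2020} and a lemma of \citet{ciosek2022}. It then constructs a mixture of mixed strategies from the empirical joint play, and analyzes the partner's best responses to it. We replace the first step by the mean of a geometric random variable, and the second by the choice of a random stage. The upper bound uses no outside result beyond Markov's inequality.

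The proviso that Bob keeps adapting matters. A partner whose regret is measured over the whole episode can build up negative regret early and spend it later. Proposition~\ref{prop:counter} shows that this makes the printed theorem false, so we do not prove it as worded. Theorem~\ref{thm:main} proves the printed bound when regret is measured over the commit phase, which is what the original proof sketch needs when it treats the partner as an approximate best responder. Under the original wording, the theorem gives the printed bound when $\tau\le\epsilon(T-\tau)$, and in general gives it with an extra term of optimal order. Our comparison is with the main texts of the two arXiv papers; we have not examined their supplementary proofs or the proceedings version of the earlier one.

The ingredients have precedents. Scanning a log for a matching record is the replay method of \citet{li2011} and \citet{mandel2016}, and coupling the learner with an exact imitator is the idea behind the analysis of \citet{rajaraman2020}. Repeating a random past action is a pure-action form of the argument that commitment does as well as correlation \citep{vonstengel2010,conitzer2011}. Regret on subintervals was studied by \citet{hazan2009}. Our counterexample builds on the handshake populations of \citet{loftin2024}.

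\section{Preliminaries}

Two agents, each with $N\ge2$ actions, play for $T$ stages. Their private types $\boldsymbol\theta=(\theta_1,\theta_2)$ are drawn from a distribution $\mu$ on $\Theta^2$, where $\Theta$ is finite. An agent of type $\theta$ who plays $a$ against $a'$ receives $G(a,a';\theta)\in[0,1]$. We write $a_t$ and $b_t$ for the actions of agents 1 and 2 at stage $t$, and $h_t$ for the first $t$ action pairs. A strategy maps an agent's own type and the history to a distribution over actions. The AI will be agent 1 and its partner agent 2, and we abbreviate the partner's payoff as $u(b,a)=G(b,a;\theta_2)$.

A \emph{population} is a distribution $\rho$ over strategies. In \emph{self-play}, the strategies $\pi^1,\pi^2\sim\rho$ and the joint type $\boldsymbol\theta\sim\mu$ are drawn independently. The dataset $\D$ lists the types and histories of $K$ independent self-play episodes. A learning algorithm chooses the AI's strategy from $\D$, without other knowledge of $\rho$. The AI then meets a fresh partner $\pi^2\sim\rho$ under a fresh joint type.

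\section{Social Intelligence}

We recall the definitions of \citet{celikok2025}, making explicit the stages over which regret is measured. Probabilities include the draws from $\rho$, so it suffices that each member, or pair of members, has the property in question. A Nash equilibrium of the stage game is \emph{Pareto-optimal} (a PONE) if no other Nash equilibrium pays both agents strictly more.

\begin{definition}[Consistency]
The population is $(\delta,\epsilon)$-\emph{consistent on} a set of stages $I$ if, for every type and against every strategy, with probability at least $1-\delta$,
\[
\max_b\sum_{t\in I}\bigl(u(b,a_t)-u(b_t,a_t)\bigr)\le\epsilon|I|.
\]
\end{definition}

\begin{definition}[Compatibility]
The population is $(\delta,\epsilon,n)$-\emph{compatible} if, in self-play under any joint type, with probability at least $1-\delta$ there is a PONE that pays each agent at most $\epsilon$ more than its average payoff over the first $n$ stages.
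\end{definition}

\begin{definition}[Altruistic Regret]
Let $v=v(\boldsymbol\theta)$ be the least payoff of agent 2 in a PONE. The AI's \emph{altruistic regret} is $\Ralt=Tv-\sum_{t=1}^T u(b_t,a_t)$.
\end{definition}

Fix $1\le\tau<T$ (their $\tilde T$) and put $\alpha=(T-\tau)/T$. The main theorem of \citet{celikok2025} assumes that $\rho$ is $(\delta,\epsilon,\tau)$-compatible and $(\delta,\epsilon)$-consistent on $\{1,\dots,T\}$. It asserts that some learning algorithm achieves
\begin{equation}\label{eq:printed}
\frac{\E[\Ralt]}{T}\le 2\delta+\delta(K)+(2\alpha+1)\epsilon,
\qquad
\delta(K)=\min\Bigl\{\tau,\ \frac{N^{2(\tau+1)}|\Theta|\tau^2\log K}{K}\Bigr\}.
\end{equation}
We have supplied the factor $1/T$, which is absent in print, because the right side is a per-stage quantity. The counterexample below refutes the unnormalized inequality as well. We take $K\ge2$ in \eqref{eq:printed}, since at $K=1$ the logarithm would erase the statistical term.

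\subsection{Theoretical Ablation: Whole-Episode Consistency}

We first show why the statement must change. The proof of the upper bound in Section~\ref{sec:upper} does not depend on this subsection.

In the example, the AI can learn its partner's type only by letting the partner accumulate negative regret. The partner later throws this surplus away unless the AI knows a password. The password makes the population compatible at horizon $T$ as well as $\tau$, so that it is socially intelligent in the full original sense.

\begin{proposition}\label{prop:counter}
Let $k\ge13$ be an integer and $\tau$ a positive multiple of $4$. Put $T=k\tau$, $K=2^{10\tau}$, $\delta=1/T$ and $\epsilon=1/\tau+\sqrt{(\ln T)/T}$. There are a game with $N=24$ and $|\Theta|=2$, and a distribution $\mu$, with the following property. For every learning algorithm, some population is $(\delta,\epsilon)$-consistent on $\{1,\dots,T\}$, is $(\delta,\epsilon,n)$-compatible for both $n=\tau$ and $n=T$, and forces
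\[
\frac{\E[\Ralt]}{T}\ge\frac{\tau}{64T}.
\]
\end{proposition}

Fix $k$ and let $\tau\to\infty$. Since $24^2<2^{10}$, the right side of \eqref{eq:printed} tends to zero, while the left side is at least $1/(64k)$. Hence \eqref{eq:printed} fails.

\begin{proof}
\emph{The game.} Let $\Theta=\{0,1\}$, let $\mu$ be uniform, and put $\gamma=\tau/(32T)$. An action is a tuple $(x,g,m,f)\in\{0,1,\bot\}\times\{0,1\}^3$, consisting of a coordination move, a gift, a message and a favor. With primes marking the other agent's action, the payoff of type $\theta$ is given by
\[
2G=\ind{x=x'\ne\bot}+\gamma\bigl(4\cdot\ind{g'=\theta}+f'\bigr)+\tfrac1T\bigl(\ind{m=\theta}+\ind{g=m'}+\ind{f=0}\bigr).
\]
Then $G\in[0,1]$. In any equilibrium the last term forces $m=\theta$ and $f=0$, and hence $g=\theta'$. Both agents therefore have doubled payoff $\Pr(x=x'\ne\bot)+4\gamma+3/T$. The probability equals $1$ in some equilibrium, and so in every PONE. Thus $2v=1+4\gamma+3/T$.

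\emph{The population.} For a function $F:\{0,1\}^{11\tau}\to\{0,1\}$, let $\rho_F$ consist of the following single strategy. Put $L=\tau/2$, and call the other agent \emph{trusted} if $x'_t=t\bmod2$ for all $t\le L$.
\begin{enumerate}
\item Play $x_t=t\bmod 2$ up to and including the first stage at which the other agent does not. Afterwards, choose $x\in\{0,1\}$ by exponential weights for the payoff $\ind{x=x'}$.
\item At stage $L+1$, send $m=\theta$ if the other agent is trusted. In stages $\tau+1,\dots,12\tau$, send independent fair bits, which form a \emph{challenge}. At stage $12\tau+1$, send the \emph{answer} $F(c')$, where $c'$ is the other agent's challenge. In all other cases send $m=0$.
\item Play $g_t=t\bmod2$ for $t\le L+1$, and $g_t=m'_{L+1}$ afterwards. Always play $f=1$.
\item If the other agent is trusted but its answer is wrong, override rule 1 by playing $x=\bot$ in the last $\tau/4$ stages.
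\end{enumerate}

\emph{Compatibility.} In self-play the agents always coordinate, and each receives a gift $g'\ne\theta$ at most $\tau/4+1$ times. Over $n\ge\tau$ stages, each agent's doubled payoff is thus at least
\[
n(1+5\gamma)-4\gamma(\tau/4+1)\ge n(1+4\gamma)-4\gamma .
\]
Its average payoff is therefore surely at least $v-1/\tau$.

\emph{Consistency.} We use the following standard bound \citep[Corollary~4.2]{cesa2006}. With two actions, $n$ stages and payoffs in $[0,1]$, exponential weights with learning rate $\sqrt{8(\ln2)/n}$ has regret at most $\sqrt{(n/2)\ln2}+\sqrt{(n/2)\ln(1/\delta)}$ with probability at least $1-\delta$, against any adaptive opponent. For $n\le T$ and $\delta=1/T$, this is at most $\sqrt{2T\ln T}$.

The second term of $2G$ contributes no regret, and the third contributes at most $3$ in total. For the first term it suffices to compare with a fixed $x\in\{0,1\}$. Under rule 1 the agent earns $1$ at every stage before the other's first departure. It loses at most $1$ at that departure, and at most $\sqrt{2T\ln T}$ afterwards with probability at least $1-\delta$. Rule 4 costs at most a further $\tau/4$. It applies only when the other agent is trusted, and in that case the agent gained $\tau/4$ on each fixed $x$ in the first $L$ stages. So with probability at least $1-\delta$, the doubled regret is at most $4+\sqrt{2T\ln T}\le2\epsilon T$.

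\emph{Altruistic regret.} Fix a learning algorithm and draw $F$ uniformly at random. Let $A$ be the event that the AI is trusted. The partner's play uses $\theta_2$ only at stage $L+1$, and only on $A$. Conditionally on $A^c$, the type $\theta_2$ is therefore a fair bit independent of the history, and each of the AI's gifts equals $\theta_2$ with probability $1/2$. The partner's expected doubled payoff is then at most $T(1+3\gamma)+3$, so
\[
2\,\E[\Ralt\mid A^c]\ge\gamma T=\tau/32 .
\]
Now condition on $A$. The dataset depends on $F$ only through its values at the at most $2K$ recorded challenges, and the partner does not use $F$ before stage $12\tau+1$. The partner's challenge $c$ is uniform and independent of $(A,\D,F)$, so it is unrecorded with probability at least $1-2K/2^{11\tau}\ge1/2$. In that case $F(c)$ is a fair bit independent of everything the AI has seen when it answers. Rule 4 thus applies with probability at least $1/4$. The partner's expected doubled payoff is at most $T(1+5\gamma)+3-\tau/16$, so
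\[
2\,\E[\Ralt\mid A]\ge\tau/16-\gamma T=\tau/32 .
\]
Hence $\E[\Ralt]\ge\tau/64$ on average over $F$, and therefore for some $F$.
\end{proof}

\subsection{Upper Bound for Social Cooperation}\label{sec:upper}

One strategy and one argument cover both the corrected hypothesis and the original one.

\begin{assumption}\label{asm}
The population $\rho$ is $(\delta,\epsilon,\tau)$-compatible, and it is $(\delta,\epsilon)$-consistent either (a) on the commit phase $\{\tau+1,\dots,T\}$, or (b) on the whole episode $\{1,\dots,T\}$.
\end{assumption}

\paragraph{Imitation by replay.}
The AI reads the dataset once, in order. At stage $t\le\tau$, it reads new episodes until it finds one in which agent 1 has type $\theta_1$ and the first $t-1$ action pairs are $h_{t-1}$. It then plays the action that agent 1 took at stage $t$ of that episode. If the data run out, it plays arbitrarily.

\begin{lemma}\label{lem:replay}
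With an infinite dataset, replay gives $(\boldsymbol\theta,h_\tau)$ exactly its self-play distribution. The expected number of episodes read is at most $S=|\Theta|\sum_{t=0}^{\tau-1}N^{2t}$.
\end{lemma}

\begin{proof}
In self-play, the likelihood of a history is a function of $(\pi^1,\theta_1)$ times a function of $(\pi^2,\theta_2)$. Hence the conditional law of $a_t$ given $(\boldsymbol\theta,\pi^2,h_{t-1})$ depends only on the \emph{state} $y=(\theta_1,h_{t-1})$, as in Kuhn's theorem. Call this law $q(\cdot\mid y)$, and let $p_t(y)$ be the self-play probability of $y$.

Suppose inductively that $(\boldsymbol\theta,\pi^2,h_{t-1})$ has its self-play distribution under replay, as it does for $t=1$. The unread episodes are independent self-play episodes, independent of all that has happened so far. In state $y$, the search therefore takes a geometric number of episodes with mean $1/p_t(y)$, and returns an action with law $q(\cdot\mid y)$. The partner draws $b_t$ independently from $\pi^2$, as in self-play, which completes the induction. The expected number of episodes read at stage $t$ is
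\[
\sum_{y:\,p_t(y)>0}p_t(y)\cdot\frac1{p_t(y)}\le|\Theta|N^{2(t-1)} .\qedhere
\]
\end{proof}

\paragraph{Imitate-then-commit strategy.}
The AI's full strategy is as follows.
\begin{enumerate}
\item Use replay for the first $\tau$ stages.
\item Draw $s$ uniformly from $\{1,\dots,\tau\}$, and play $a_s$ at every remaining stage.
\end{enumerate}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{asm}, this strategy satisfies
\begin{equation}\label{eq:main}
\frac{\E[\Ralt]}{T}\le(1+\alpha)(\epsilon+\delta)+\min\Bigl\{1,\frac{S}{K+1}\Bigr\}+
\begin{cases}0&\text{in case (a)},\\ \tau/T&\text{in case (b)}.\end{cases}
\end{equation}
In particular, \eqref{eq:printed} holds in case (a), and it holds in case (b) whenever $\tau\le\epsilon(T-\tau)$.
\end{theorem}

\begin{proof}
Extend $\D$ to an infinite dataset, and run the strategy on both datasets with the same types, partner and random draws. The two runs coincide unless the second reads at least $K+1$ episodes. By Lemma~\ref{lem:replay} and Markov's inequality, this has probability at most $S/(K+1)$. The two values of $\Ralt/T$ always differ by at most $1$. This accounts for the second term of \eqref{eq:main}, and we may now assume that the dataset is infinite.

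Put $\eta=\epsilon+\delta$. A random variable that is always at most $1$, and is at most $\epsilon$ with probability at least $1-\delta$, has mean at most $\eta$. Lemma~\ref{lem:replay} and compatibility therefore give
\[
w:=\E[u(b_s,a_s)]=\E\Bigl[\frac1\tau\sum_{t\le\tau}u(b_t,a_t)\Bigr]\ge\E[v]-\eta .
\]
Given $\boldsymbol\theta$, the dataset and $s$, the AI follows a fixed strategy, so consistency applies to its partner. We compare the partner's play with the single action $b_s$, which would earn $u(b_s,a_s)$ at every stage after $\tau$. Let $W$ be the partner's expected average payoff over all $T$ stages, so that $\E[\Ralt]/T=\E[v]-W$.

In case (a), the partner's expected average payoff is $w$ up to stage $\tau$, and at least $w-\eta$ afterwards. Thus $W\ge w-\alpha\eta$, and $\E[v]-W\le(1+\alpha)\eta$.

In case (b), the action $b_s$ would earn at least $(T-\tau)u(b_s,a_s)$ over the whole episode, since payoffs are nonnegative. Thus $W\ge\alpha w-\eta$, and $\E[v]-W\le(1-\alpha)\E[v]+(1+\alpha)\eta\le\tau/T+(1+\alpha)\eta$. This proves \eqref{eq:main}.

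Finally, $S\le\tau|\Theta|N^{2\tau-2}$, and $N^4\log K\ge1$ for $N,K\ge2$. So the first two terms of \eqref{eq:main} sum to at most $2\delta+\delta(K)+(1+\alpha)\epsilon$. This leaves $\alpha\epsilon$ to spare in \eqref{eq:printed}, which covers $\tau/T$ when $\tau\le\epsilon(T-\tau)$.
\end{proof}

Under the original hypothesis (b), the printed bound also holds for every $\tau$ when $2\le K\le N^{2\epsilon(T-\tau)}$. Indeed, either $\tau\le\epsilon(T-\tau)$, or else $K\le N^{2\tau}$ and so $\delta(K)\ge1\ge\Ralt/T$. This explains why the counterexample uses a large dataset.

\section{Conclusion}

The guarantee for imitate-then-commit rests on two facts. Waiting for a matching record costs one episode per reachable state in expectation, and repeating a random past action leaves the partner a reply that is worth its past average payoff in expectation. The resulting statistical term is $O(|\Theta|N^{2\tau-2}/K)$, smaller than the original one by a factor of order $N^4\tau^2\log K$.

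The printed bound holds for partners who have low regret after the commitment. For partners who have low regret only over the whole episode, it holds after adding $\tau/T$. In general this term cannot be replaced by $c\tau/T$ for any $c<1/64$, and we have not determined the best constant.

\end{document}
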